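# k-Prototype Learning for 3D Rigid Structures: Removing the Factor 2 by Leaving Few Points Unmatched

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *k-prototype learning* for $n$ rigid structures of $m$ points each in $\mathbb R^3$. Ding, Berezney and Xu showed that a $\lambda$-approximation for metric $k$-median gives a $2\lambda$-approximation for this problem. We remove the factor 2, provided that an $\epsilon$-fraction of the points of each structure may stay unmatched. For every fixed $\epsilon>0$ and all $n,m,k$, a randomized polynomial-time algorithm returns $k$ prototypes of exactly $m$ points. It matches at least $(1-\epsilon)m$ points of every input, at expected total cost at most $(1+\epsilon)\lambda$ times the optimum in which all points are matched. This gives the ratio $1+2/e+\epsilon$ for arbitrary $k$, and $1+\epsilon$ for fixed $k$. When $m=O(\log n)$, the same ratios hold in polynomial time with no unmatched point. The main tools are a block-by-block reconstruction of prototypes from a constant number of inputs, and a random exchange step that lets any metric $k$-median algorithm handle a partial matching cost that is not a metric.

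## 1 Introduction

A prototype summarizes a group of objects by a single object that is close to all of them. For 3D rigid structures, closeness is the cost of a one-to-one matching of the points after the best rigid transformation. Ding, Berezney and Xu [1] introduced the problem of finding $k$ such prototypes, motivated by the spatial organization of chromosome territories.

Their main theorem restricts the prototypes to the input structures and solves a metric $k$-median problem on them. The restriction costs a factor 2. In this paper, we ask when the geometry of $\mathbb R^3$ allows this loss to be avoided.

**Related work:** The ratio in [1] is $13\frac13$ with exact alignments. Alignments can be computed within $1+\epsilon$ in polynomial time [2]. The ratio for metric $k$-median has since dropped to $2+\epsilon$ [5], to $1.95$ [4], and, in a recent preprint, to the optimal $1+2/e+\epsilon$ [3]. The reduction of [1] therefore gives $2+4/e+\epsilon\approx3.47$ for arbitrary $k$ and $2+\epsilon$ for fixed $k$. These are the best bounds we found in the literature.

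Chakrabarty et al. [7] study how to avoid such losses in general metric spaces. However, no argument based only on the triangle inequality can go below 2: for $k$-median with unrestricted centers in $\ell_\infty$, ratio $2-\epsilon$ is NP-hard even for constant $k$ [6].

For one prototype without rigid transformations, Ding and Liu [8] give coresets. Wasserstein barycenters of unrestricted support size can be computed in fixed dimension [9], and their squared-distance version can be approximated in any dimension [10]. These algorithms neither find alignments nor return a prototype of $m$ unit points.

**Our contributions and main ideas:** Let $\mathrm{OPT}$ be the optimum of the original problem, and suppose that metric $k$-median has a $\lambda$-approximation. We prove the following for every fixed $\epsilon>0$.

- In polynomial time, for all $n,m,k$, we find $k$ prototypes of $m$ points whose expected cost is at most $(1+\epsilon)\lambda\,\mathrm{OPT}$ after the $\lfloor\epsilon m\rfloor$ longest edges of each matching are dropped (Theorem 2).
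- In time $(1/\epsilon)^{O(m)}n^{O(1)}$, we obtain the same ratio without dropping any edge (Theorem 3).

Dropping edges does not rescue the method of [1]. Prototypes chosen among the inputs still lose a factor $2-O(\sqrt\epsilon)$ (Section 5).

The first result is a bicriteria guarantee. We do not improve the polynomial-time ratio for the original objective when $m$ is much larger than $\log n$. The exponent of the running time is polynomial in $1/\epsilon$, and the algorithm is not meant to be practical.

For 1-prototype learning, we cap the length of a matching edge. The cost then nearly splits over small cubes, and a constant number of inputs suffices to learn the prototype in all cubes at once. We combine candidate center sets [11], sampling for consensus problems [12], shifted grids [13] and capped ground distances [14].

For $k$-prototype learning, the difficulty is that each cluster needs its own cap. The resulting cost is not a metric, and its shortest-path closure can underestimate it along paths with many short edges. We show that such a path either can be replaced by one with few edges, or passes close to many centers of a crude solution. Exchanging a small random part of our solution with the crude one repairs the second case. The grouping used for this exchange comes from analyses of local search [15, 16].

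## 2 Preliminaries

An *$m$-rigid structure* is a multiset of $m$ points in $\mathbb R^3$. Rigid transformations include reflections. Geometric computations are in the real RAM model with the floor function.

**Definition 1 (Capped alignment).** *For $T\in(0,\infty]$ and $m$-rigid structures $P,Q$, let*
$$Cost_T(P,Q)=\min_{\pi}\sum_{p\in P}\min\{\|p-\pi(p)\|,T\},\qquad \mathcal A_T(P,Q)=\min_g Cost_T(gP,Q),$$
*where $\pi$ ranges over bijections $P\to Q$ and $g$ over rigid transformations. We omit the subscript when $T=\infty$.*

Both quantities are symmetric and nondecreasing in $T$. For each fixed $T$ they satisfy the triangle inequality, as one sees by composing bijections and transformations.

**Definition 2 ($k$-Prototype learning).** *Given $m$-rigid structures $P_1,\dots,P_n$ and $k\le n$, let*
$$\mathrm{OPT}=\min_{Q_1,\dots,Q_k}\sum_{i=1}^n\min_j\mathcal A(P_i,Q_j),$$
*where the $Q_j$ range over all $m$-rigid structures.*

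**Definition 3 (Trimmed cost).** *A solution consists of $k$ prototypes and, for each input, a prototype, a rigid transformation and a bijection. Its $\epsilon$-trimmed cost is the total length of the matching edges after the $\lfloor\epsilon m\rfloor$ longest edges of each bijection are removed.*

In *metric $k$-median*, we choose at most $k$ facilities from a given set to minimize the sum of the distances from the clients to their nearest chosen facility. We use two known results.

**Fact 1 ([2]).** *In time polynomial in $m$ and $1/\epsilon$, one can compute a transformation and a bijection whose cost $\tilde{\mathcal A}(P,Q)$ is at most $(1+\epsilon)\mathcal A(P,Q)$.*

**Fact 2 ([3]).** *For every fixed $\epsilon>0$, metric $k$-median with rational distances has a deterministic polynomial-time $(1+2/e+\epsilon)$-approximation.*

Fact 2 is used only to give $\lambda$ a value. Throughout the proofs, $\epsilon\le1/6$ is smaller than a suitable absolute constant and $1/\epsilon$ is an integer. All constants hidden by $O(\cdot)$ are absolute.

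## 3 1-Prototype learning

In this section we build a polynomial-size family that contains a good prototype for every possible cluster. We first enumerate alignments and then reconstruct a prototype from a few aligned inputs.

### 3.1 Alignment

The following lemma uses the familiar method of guessing the images of three base points [2, 17].

**Lemma 1.** *Given $P,Q$, a finite $T$ and $\eta\in(0,1)$, one can compute a list of $O(m^6\eta^{-9})$ rigid transformations with the following property. For every rigid transformation $g$ and bijection $\pi:P\to Q$, some listed $g'$ satisfies $\|g'p-gp\|\le\eta T$ for all $p$ with $\|gp-\pi(p)\|\le T$.*

*Proof.* Put $\tau=\eta T/49$, and place a $\tau$-net in the ball of radius $T$ around each point of $Q$. Enumerate all $a,b,c\in P$ and all net points $\hat a,\hat b,\hat c$. Gram–Schmidt turns $(b-a,c-a)$ into an orthonormal pair $(e_1,e_2)$, and $(\hat b-\hat a,\hat c-\hat a)$ into $(f_1',f_2')$. In degenerate cases we complete the pair arbitrarily. List the two transformations that send $a$ to $\hat a$ and $(e_1,e_2)$ to $(f_1',f_2')$.

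Let $I=\{p:\|gp-\pi(p)\|\le T\}$, which we may assume is nonempty. Take any $a\in I$. Let $b\in I$ be farthest from $a$, at distance $\ell$, and let $c\in I$ be farthest from the line $ab$, at distance $h\le\ell$. Take net points within $\tau$ of $ga,gb,gc$. Let $f_1,f_2$ be the images of $e_1,e_2$ under the linear part of $g$.

Normalizing two vectors $v,v'$ gives unit vectors at distance at most $2\|v-v'\|/\|v\|$. Hence $\|f_1-f_1'\|\le4\tau/\ell$. The projection of $gc-ga$ orthogonal to $f_1$ and the projection of $\hat c-\hat a$ orthogonal to $f_1'$ then differ by at most $8\tau+2\tau$. Thus $\|f_2-f_2'\|\le20\tau/h$. For the correct orientation, the third frame vectors differ by at most $24\tau/h$.

For $p\in I$, the coordinates of $p-a$ in the frame $(e_1,e_2,e_1\times e_2)$ are at most $\ell,h,h$ in absolute value. So $\|g'p-gp\|\le(1+4+20+24)\tau=\eta T$. If $\ell$ or $h$ is zero, the corresponding coordinates vanish and their terms are not needed. □

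Running the Hungarian algorithm for every listed transformation gives an explicit alignment whose capped cost $\tilde{\mathcal A}_T$ satisfies
$$\mathcal A_T(P,Q)\le\tilde{\mathcal A}_T(P,Q)\le\mathcal A_T(P,Q)+\eta Tm. \tag{1}$$
Indeed, edges of length at most $T$ grow by at most $\eta T$, and the other edges are already at the cap.

### 3.2 Prototype reconstruction

Fix a finite cap $T$ and $\delta\le\epsilon$ with $1/\delta$ an integer. Put
$$\sigma=\delta T,\qquad N=\frac1{\epsilon\delta},\qquad L=N\sigma=\frac T\epsilon,\qquad K=N^3 .$$
A *cell* is a half-open cube of the grid of side $\sigma$. For a *shift* $t\in\{0,\dots,N-1\}$, a *block* is a half-open cube of the grid of side $L$ translated by $t\sigma(1,1,1)$. Each block consists of $K$ cells.

For finite multisets $X,Y$ of any sizes, define the *gain* $G(X,Y)$ as the maximum of $\sum(T-\|x-y\|)_+$ over partial matchings between them. Then $0\le G(X,Y)\le T|Y|$. If both have $m$ points, then
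$$Cost_T(X,Y)=Tm-G(X,Y)\le Tm-\sum_\beta G(X\cap\beta,Y\cap\beta), \tag{2}$$
where $\beta$ ranges over the blocks.

Fix an input $P_0$ and a block $\beta$ containing $m_\beta>0$ of its points. Put $q_\beta=\lceil\delta m_\beta/K\rceil$. The *menu* $\mathcal H_\beta$ consists of the multisets of $m_\beta$ cell centers of $\beta$ in which every multiplicity, except that of one designated cell, is divisible by $q_\beta$. Its size is at most $M=(K/\delta+1)^K$, which does not depend on $m$. Any multiset of $m_\beta$ cell centers of $\beta$ can be turned into a menu item by moving at most $K(q_\beta-1)\le\delta m_\beta$ points to the designated cell.

Let $s=\lceil2\delta^{-2}\ln(2M)\rceil$.

**Algorithm: candidate prototypes $\mathcal F(T,\delta)$**

1. Enumerate an input $P_0$, a shift $t$, and $s$ inputs with repetitions allowed.
2. For each of the $s$ inputs, enumerate its transformations toward $P_0$ from Lemma 1, with cap $T/\epsilon$ and $\eta=\epsilon\delta$. Call the transformed structures $X_1,\dots,X_s$.
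3. In each block $\beta$ that meets $P_0$, choose $H\in\mathcal H_\beta$ maximizing
$$\frac1s\sum_{l=1}^sG(X_l\cap\beta,H)-\epsilon\,Cost(H,P_0\cap\beta).$$
4. Add the union of the chosen multisets to $\mathcal F(T,\delta)$.

Every candidate has exactly $m$ points. The size of the family and the time to build it are $(nm)^{\mathrm{poly}(1/\delta)}$.

**Theorem 1.** *Let $C$ be a nonempty set of input indices, $g_i$ $(i\in C)$ rigid transformations, and $Q$ an $m$-rigid structure. Write $\mathbb E_i$ for the average over $C$, and let $r=\mathbb E_i\,Cost(g_iP_i,Q)$. Then some member of $\mathcal F(T,\delta)$ has a congruent copy $Q'$ with*
$$\mathbb E_i\,Cost_T(g_iP_i,Q')+\epsilon\,Cost(Q,Q')\le\mathbb E_i\,Cost_T(g_iP_i,Q)+12\epsilon r+10\delta Tm .$$

*Proof.* Let $P_0$ be a member of the cluster whose cost is at most $r$. After moving everything by one rigid transformation, we may assume that its transformation is the identity. Write $P_0=\{p_j\}$ and $Q=\{q_j\}$ with $\sum_j\|p_j-q_j\|\le r$.

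*Step 1: listed alignments.* Apply Lemma 1 to $g_i$ and an optimal uncapped matching of $g_iP_i$ with $P_0$. Let $\hat P_i$ be the image of $P_i$ under the listed transformation. At most $\epsilon\,Cost(g_iP_i,P_0)/T$ edges of this matching are longer than $T/\epsilon$. The points on all other edges move by at most $\delta T$. Hence
$$\xi:=\mathbb E_i\,Cost_T(\hat P_i,g_iP_i)\le\delta Tm+2\epsilon r. \tag{3}$$
Put $\hat r=\mathbb E_i\,Cost_T(\hat P_i,Q)$.

*Step 2: a good shift.* Call a pair of points *cut* if they lie in different blocks. Each cell boundary plane is a block boundary for exactly one shift. So a pair at distance $\ell$ is cut for at most $2\ell/\sigma+3$ of the $N$ shifts.

Fix an optimal capped matching of each $\hat P_i$ with $Q$. Let $\chi$ be the number of cut pairs $(p_j,q_j)$, plus the average over $i$ of the number of cut edges shorter than $T$ in these matchings. Averaging over the shifts gives one with
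$$T\chi\le\epsilon(2r+2\hat r+6\sigma m)\le2\epsilon(r+\hat r)+\delta Tm. \tag{4}$$

*Step 3: good menu items exist.* Replace $q_j$ by $p_j$ whenever this pair is cut. Each block $\beta$ now contains exactly $m_\beta$ points. Move each point to its cell center, which is within distance $\sigma$. Then round to menu items $H_\beta$, moving at most $\delta m$ points in total, each by at most $2L$.

In the matchings of Step 2, discard the cut edges and the edges whose endpoint was replaced or rounded. Each discarded edge loses at most $T$ of gain, and each remaining edge loses at most $\sigma$. Therefore
$$\mathbb E_i\sum_\beta G(\hat P_i\cap\beta,H_\beta)\ge Tm-\hat r-T\chi-2\delta Tm .$$
We also have
$$\epsilon\sum_\beta Cost(H_\beta,P_0\cap\beta)\le\epsilon(r+\sigma m+2L\delta m)\le\epsilon r+3\delta Tm .$$
Define $J_\beta(H)=\mathbb E_i\,G(\hat P_i\cap\beta,H)-\epsilon\,Cost(H,P_0\cap\beta)$. By (4),
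$$\sum_\beta J_\beta(H_\beta)\ge Tm-\hat r-\epsilon(3r+2\hat r)-6\delta Tm. \tag{5}$$

*Step 4: one sample serves all blocks.* Draw $X_1,\dots,X_s$ independently and uniformly from the $\hat P_i$. Let $\Delta_\beta$ be the largest absolute difference, over $\mathcal H_\beta$, between $J_\beta$ and the objective in line 3 of the algorithm. The gains lie in $[0,Tm_\beta]$, so Hoeffding's maximal inequality gives
$$\mathbb E\,\Delta_\beta\le Tm_\beta\sqrt{\frac{\ln(2M)}{2s}}\le\frac{\delta Tm_\beta}2 .$$
Thus some sample has $\sum_\beta2\Delta_\beta\le\delta Tm$, and the algorithm enumerates it.

Let $H'_\beta$ be the items chosen for this sample, and let $Q'$ be their union. Then $J_\beta(H'_\beta)\ge J_\beta(H_\beta)-2\Delta_\beta$. By (2) and (5),
$$\mathbb E_i\,Cost_T(\hat P_i,Q')+\epsilon\,Cost(P_0,Q')\le\hat r+\epsilon(3r+2\hat r)+7\delta Tm .$$

Finally, replace $\hat P_i$ by $g_iP_i$ and $P_0$ by $Q$ using the triangle inequality. Since $\hat r\le\mathbb E_i\,Cost_T(g_iP_i,Q)+\xi\le r+\xi$, the left side of the theorem is at most
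$$\mathbb E_i\,Cost_T(g_iP_i,Q)+6\epsilon r+3\xi+7\delta Tm .$$
Substituting (3) finishes the proof. □

## 4 $k$-Prototype learning

Theorem 1 is useful when $Tm$ is a large constant multiple of the average cost in the cluster. Different clusters therefore need different caps. We put all caps into one graph, solve $k$-median on its shortest-path metric, and repair the result.

**Anchors.** We begin with the method of [1]. Compute $\tilde{\mathcal A}$ for all pairs of inputs and take the shortest-path closure, which lies between $\mathcal A$ and $2\mathcal A$. Run a constant-factor $k$-median algorithm [15] on it. The best $k$ inputs cost at most $2\,\mathrm{OPT}$ [1, Theorem 3].

This gives $k$ *anchors*. For each input it also gives an anchor $A(i)$ and a number $b_i\ge\mathcal A(P_i,A(i))$, with
$$\mathrm{OPT}\le B:=\sum_ib_i=O(\mathrm{OPT}).$$
If $B=0$, we return the anchors.

Otherwise, let the *scales* be $\rho=2^jB/n$ for $0\le j\le\lceil\log_2n\rceil$. For an optimal cluster $C$ of average cost $r_C$, let $\rho_C$ be the smallest scale that is at least $r_C$. Then
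$$\sum_C|C|\rho_C\le2\,\mathrm{OPT}+B=O(\mathrm{OPT}). \tag{7}$$

**Correlation graph.** Set
$$\Lambda=\epsilon^{-10},\qquad\delta=\epsilon^{13},\qquad T_\rho=\frac{\Lambda\rho}{\epsilon^2m},\qquad u=\frac{\epsilon B}n .$$
Note that $\delta T_\rho m=\epsilon\rho$. Let $\mathcal F$ be the union of the families $\mathcal F(T_\rho,\delta)$ over all scales.

The graph $\Gamma$ is a bipartite multigraph between the inputs and $\mathcal F$. For every $P_i$, every $Q\in\mathcal F$ and every cap $T\in\{T_\rho\}\cup\{\infty\}$, compute
$$t=\tilde{\mathcal A}_T(P_i,Q)+\epsilon^2\tilde{\mathcal A}(P_i,Q)+\epsilon b_i,$$
rounded up to a positive multiple of $u$. Here (1) is used with $\eta=\delta$, and $\tilde{\mathcal A}_\infty=\tilde{\mathcal A}$. Insert an edge of length $t$ if $\Lambda t\le mT$. In particular, the edge with $T=\infty$ is always present.

Every edge $P_iQ$ of length $t$ then satisfies
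$$\mathcal A(P_i,Q)\le t/\epsilon^2,\qquad b_i\le t/\epsilon,\qquad\mathcal A_{T'}(P_i,Q)\le t\ \text{ for all }T'\le\Lambda t/m. \tag{8}$$

Let $d$ be the shortest-path metric of $\Gamma$, truncated at $u\lceil3\lambda B/u\rceil$. In units of $u$, it has polynomially bounded integer values. The inputs are the clients and $\mathcal F$ is the set of facilities.

**Lemma 2.** *The optimal $k$-median cost under $d$ is at most $(1+O(\epsilon))\mathrm{OPT}$.*

*Proof.* Fix an optimal cluster $C$ with prototype $Q$ and transformations $g_i$. Write $r_i=Cost(g_iP_i,Q)$, $\rho=\rho_C$ and $T=T_\rho$. Take $Q'$ from Theorem 1, and put
$$c_i=Cost_T(g_iP_i,Q),\qquad c_i'=Cost_T(g_iP_i,Q'),\qquad D=Cost(Q,Q').$$
Then $c_i\le r_i$ and $|c_i-c_i'|\le D$. Theorem 1 gives $\mathbb E_ic_i'+\epsilon D\le\mathbb E_ic_i+22\epsilon\rho\le5\rho$, so
$$\mathbb E_i(c_i'-c_i)\le22\epsilon\rho,\qquad\mathbb E_ic_i'\le5\rho,\qquad D\le5\rho/\epsilon. \tag{9}$$

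Let $e_i=\epsilon\rho+2\epsilon^2(r_i+D)+\epsilon b_i+u$. The length $t_i$ computed for $(P_i,Q',T)$ is at most $c_i'+e_i$. If this edge is present, then $d(P_i,Q')\le r_i+(c_i'-c_i)+e_i$.

If it is absent, then $t_i>\rho/\epsilon^2$, and so $D\le5\epsilon t_i$ by (9). The uncapped edge has length at most
$$(1+\epsilon)(r_i+D)+e_i\le(1+\epsilon)r_i+(c_i'-c_i)+e_i+3D .$$

In both cases,
$$d(P_i,Q')\le(1+\epsilon)r_i+(c_i'-c_i)+e_i+15\epsilon(c_i'+e_i).$$
Sum this over all inputs. By (7) and (9), the errors $e_i$ sum to $O(\epsilon)\mathrm{OPT}$ and the $c_i'$ sum to $O(\mathrm{OPT})$. The differences $c_i'-c_i$ sum to at most $O(\epsilon)\mathrm{OPT}$. The lemma follows. □

**Random exchange.** Let $S$ be a set of $k$ facilities, padded with copies if necessary. Attach each $F\in S$ to an anchor $\phi(F)$ minimizing $\tilde{\mathcal A}(F,\cdot)$. Call an anchor a *head* if some facility is attached to it.

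A head with $h$ attached facilities forms a *group* together with these facilities and $h-1$ anchors that are not heads. Since there are $k$ anchors and $k$ facilities, the groups can be chosen to partition both sets. Let $p=\epsilon^3$, and do the following.

1. Mark each anchor independently with probability $p$.
2. In every group that contains a marked anchor, also mark the head.
3. In every group, open the marked anchors and close equally many of its facilities, chosen uniformly at random.

Let $S'$ be the resulting set of $k$ structures. A group with $h$ facilities has at most $2ph$ marked anchors in expectation. Hence each facility is closed with probability at most $2p$. Whenever $F$ is closed, $\phi(F)$ is open.

**Lemma 3.** *Suppose that $P_i$ is joined to $F\in S$ by a path of length $\ell$ in $\Gamma$, and let $T^*=\ell/(\epsilon m)$.*

1. *For every outcome, some $Q\in S'$ has $\mathcal A(P_i,Q)\le5\ell/\epsilon^2$.*
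2. *With probability at least $1-2\epsilon^3$, some $Q\in S'$ has $\mathcal A_{T^*}(P_i,Q)\le(1+6\epsilon)\ell$.*

*Proof.* Summing the first inequality of (8) along the path gives $\mathcal A(P_i,F)\le\ell/\epsilon^2$. The first edge of the path gives $b_i\le\ell/\epsilon$. Therefore
$$\mathcal A(F,\phi(F))\le2\mathcal A(F,A(i))\le4\ell/\epsilon^2 .$$
One of $F$ and $\phi(F)$ belongs to $S'$, which proves the first part.

For the second part, let $H=\epsilon^{-6}$ and $\tau=\epsilon^3\ell/H$. Call an edge *short* if its length is below $\tau$, and *long* otherwise. Since $\Lambda\tau/m=T^*$, (8) shows that the endpoints of a long edge of length $t$ are at $\mathcal A_{T^*}$-distance at most $t$.

Every edge has one input endpoint $P_j$; call $A(j)$ the anchor of the edge. By (8), both endpoints of a short edge are within uncapped distance
$$\tau/\epsilon+\tau/\epsilon^2\le2\epsilon\ell/H$$
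of its anchor.

We claim that if the short edges before a vertex $V$ of the path have at most $H$ distinct anchors, then
$$\mathcal A_{T^*}(P_i,V)\le(1+4\epsilon)\ell. \tag{10}$$
To see this, walk from $P_i$ toward $V$, following the long edges. On reaching a short edge, jump to the far endpoint of the last short edge before $V$ that has the same anchor. A jump costs at most $4\epsilon\ell/H$, and each anchor causes at most one jump. The long edges cost at most $\ell$ in total. The triangle inequality for the single cap $T^*$ gives (10).

If the short edges of the whole path have at most $H$ distinct anchors, apply (10) to $V=F$. This facility stays open with probability at least $1-2p$.

Otherwise, consider the first $H$ distinct anchors of short edges. They do not depend on the marks, so the probability that none is marked is at most $(1-p)^H\le1/(pH)=p$. If one is marked, it belongs to $S'$. Apply (10) to the near endpoint of the first short edge with this anchor. Reaching the anchor from there costs at most $2\epsilon\ell$ more. □

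We can now state the algorithm and the main theorem.

**Algorithm: $k$-prototype learning**

1. Compute the anchors, the candidates $\mathcal F$ and the metric $d$.
2. Run a $\lambda$-approximation for $k$-median to obtain $S$. Let $\ell_i=d(P_i,S)$.
3. Perform the random exchange, and output $S'$ as the prototypes.
4. Align each $P_i$ with each prototype twice: by Fact 1, and by (1) with cap $\ell_i/(\epsilon m)$ and $\eta=\epsilon^2$. Keep the alignment whose cost is smallest after its $\lfloor3\epsilon m\rfloor$ longest edges are removed.

**Theorem 2.** *Suppose that metric $k$-median has a $\lambda$-approximation algorithm, where $\lambda\ge1$ is a constant. For every $\epsilon>0$, a randomized algorithm returns a solution with $k$ prototypes of $m$ points whose expected $\epsilon$-trimmed cost is at most $(1+\epsilon)\lambda\,\mathrm{OPT}$. It takes time $(nm)^{\mathrm{poly}(1/\epsilon)}$, plus one call to the $k$-median algorithm on an instance of that size.*

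*Proof.* By Lemma 2,
$$\sum_i\ell_i\le(1+O(\epsilon))\lambda\,\mathrm{OPT}\le2\lambda B .$$
So no $\ell_i$ reaches the truncation value, and each is the length of a path from $P_i$ to $S$.

Fix $i$, and suppose that the event in the second part of Lemma 3 occurs. Line 4 then finds an alignment of capped cost at most $(1+7\epsilon)\ell_i\le3\ell_i$. At most $3\epsilon m$ of its edges reach the cap $\ell_i/(\epsilon m)$. Once they are removed, the remaining true lengths sum to at most $(1+7\epsilon)\ell_i$.

If the event fails, Fact 1 and the first part of Lemma 3 give an alignment of cost at most $10\ell_i/\epsilon^2$. The expected contribution of $P_i$ is therefore at most
$$(1+7\epsilon)\ell_i+2\epsilon^3\cdot\frac{10\ell_i}{\epsilon^2}=(1+27\epsilon)\ell_i .$$

Thus the expected $3\epsilon$-trimmed cost is at most $(1+O(\epsilon))\lambda\,\mathrm{OPT}$. Dividing $\epsilon$ by an absolute constant gives the stated guarantee. The running time follows from Section 3.2, since $1/\delta=\epsilon^{-13}$ and there are $O(\log n)$ scales. □

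**Corollary 1.** *For every fixed $\epsilon>0$, one can find in randomized polynomial time a solution whose expected $\epsilon$-trimmed cost is at most $(1+2/e+\epsilon)\mathrm{OPT}$. If $k$ is fixed, the bound improves to $(1+\epsilon)\mathrm{OPT}$.*

*Proof.* Use Fact 2 for the first statement. For the second, solve the $k$-median instance exactly by trying all $k$-subsets of $\mathcal F$. □

*Remark 1.* The trimmed cost of an output can be evaluated. By Markov's inequality, the best of $O(\epsilon^{-1}\log(1/f))$ runs of lines 3 and 4 is within a further factor $1+\epsilon$ of the stated bound with probability at least $1-f$. Also, by the first part of Lemma 3, the prototypes always have objective value $O(\lambda\epsilon^{-2})\mathrm{OPT}$ in the original, untrimmed problem.

**What if every point must be matched?** For small $m$, a lattice around each input can replace the sampled candidates. A similar grid appears in the coreset analysis of [8]. Counting the lattice points by their total displacement keeps their number singly exponential in $m$.

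**Theorem 3.** *Suppose that metric $k$-median has a $\lambda$-approximation algorithm, where $\lambda\ge1$ is a constant. For $0<\epsilon\le1/2$, the original $k$-prototype learning problem has a $(1+\epsilon)\lambda$-approximation. It takes time $(1/\epsilon)^{O(m)}n^{O(1)}$, plus one call to the $k$-median algorithm on an instance of that size.*

*Proof.* For every input $P_0=\{p_j\}$ and scale $\rho$, take as candidates all structures
$$\{p_j+(\epsilon\rho/m)z_j\}_{j=1}^m,\qquad z_j\in\mathbb Z^3,\qquad\sum_j\|z_j\|_1\le2m/\epsilon .$$
For each $P_0$ and $\rho$, there are at most $2^{3m}\binom{3m+2m/\epsilon}{3m}=(1/\epsilon)^{O(m)}$ of them.

Let $C$ be an optimal cluster with prototype $Q$. It has a member $P_0$ with $\mathcal A(P_0,Q)\le\rho_C$. Align $Q$ with $P_0$, and round every coordinate of every displacement toward zero, to a multiple of $\epsilon\rho_C/m$. The result is a candidate $Q'$ with $\mathcal A(Q,Q')\le2\epsilon\rho_C$.

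Join each input to each candidate by an edge of length $\tilde{\mathcal A}$, rounded up to a positive multiple of $u$. Take the shortest-path metric, truncated as before. By (7), its optimal $k$-median cost is at most $(1+O(\epsilon))\mathrm{OPT}$. So the $\lambda$-approximate solution uses no truncated distance.

By the triangle inequality, every path is at least as long as the alignment cost of its endpoints. The returned facilities therefore have objective value at most $(1+O(\epsilon))\lambda\,\mathrm{OPT}$. Rescaling $\epsilon$ completes the proof. □

For $m=O(\log n)$ and fixed $\epsilon$, Theorem 3 gives deterministic polynomial-time ratios $1+2/e+\epsilon$ for arbitrary $k$ and $1+\epsilon$ for fixed $k$, with all points matched.

## 5 Trimming alone does not help

One may suspect that removing the longest edges already removes the factor 2. The following example shows that new prototypes are needed, even for $k=1$.

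**Proposition 1.** *For every sufficiently small $\epsilon>0$, there is an instance with $k=1$ and $\mathrm{OPT}>0$ in which every solution that uses an input as its prototype has $\epsilon$-trimmed cost at least $(2-O(\sqrt\epsilon))\mathrm{OPT}$.*

*Proof.* Let $n=\lceil\epsilon^{-1/2}\rceil$ and $m=2n$. The structure $Q$ consists of $n$ pairs of points, and the $h$-th pair has length $10h$. Points of different pairs are more than $100n$ apart. Obtain $P_i$ from $Q$ by stretching the $i$-th pair by 1. This is the basic example.

To make trimming meaningful, use $W$ times as many pairs, for any positive integer $W$. So $m=2Wn$, the pairs have lengths $10,20,\dots,10Wn$, and different pairs are more than $100Wn$ apart. Split the pairs into $n$ classes of size $W$, and let $P_i$ stretch each pair of class $i$ by 1. The inputs are pairwise noncongruent, so $\mathrm{OPT}>0$. Using $Q$ as the prototype gives $\mathrm{OPT}\le Wn$.

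Let $i\ne j$, and consider a pair of $P_i$ in class $i$ or $j$. Its length differs by at least 1 from every distance between two points of $P_j$. Under any rigid transformation and bijection, its two matching edges therefore have total length at least 1.

There are $2W$ such pairs, and trimming affects at most $\epsilon m=2\epsilon Wn$ of them. So the prototype $P_j$ has trimmed cost at least
$$(n-1)\cdot2W(1-\epsilon n)\ge2(1-1/n)(1-\epsilon n)\,\mathrm{OPT}=(2-O(\sqrt\epsilon))\,\mathrm{OPT}. \qquad□$$

## 6 Conclusion

We gave a reduction from $k$-prototype learning to metric $k$-median that loses a factor $1+\epsilon$ instead of 2. For arbitrary $n,m,k$, it runs in polynomial time and leaves at most an $\epsilon$-fraction of each structure unmatched. For $m=O(\log n)$, it runs in polynomial time and matches every point. In both settings the ratio is $1+2/e+\epsilon$ for arbitrary $k$ and $1+\epsilon$ for fixed $k$.
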